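\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\tow}{\operatorname{tow}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\DQ}{\textsc{Val}}
\newcommand{\CQ}{\#\textsc{Val}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\SUBEXP}{\mathrm{SUBEXP}}
\newcommand{\Left}{\mathit{Left}}
\newcommand{\Right}{\mathit{Right}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\title{Treewidth and Projected Counting under Alternation:\\
Tractable Boolean Blocks Halve the Tower}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic programming on tree decompositions usually pays one exponential in the treewidth for each block of quantifiers. We determine what it has to pay when the constraints on the existential variables come from a fixed finite Boolean language, and the remaining variables may switch these constraints on and off. We treat both evaluation and projected counting, for $2\ell$ alternating blocks with $\ell\ge2$ fixed and primal treewidth~$k$.

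For Horn, dual Horn, Krom and affine constraints, the known tower of $2\ell$ exponentials can be replaced by a tower of height~$\ell$. For languages that contain equality and the two constants, we obtain a trichotomy. Unless $\NP\subseteq\SUBEXP$, the optimal dependence on $k$ is a tower of height $\ell$ with $\Theta(k)$ on top, a tower of height $\ell$ with $\Theta(k\log k)$ on top, or a tower of height $2\ell$ with $\Theta(k)$ on top.

Under the same assumption, the classical extended quantified Horn formulas provide, for every $\ell\ge2$, a $\coNP$-complete problem whose optimal dependence on treewidth is $\ell$-fold exponential.
\end{abstract}

\section{Introduction}

Many reasoning problems become solvable in polynomial time once the treewidth $k$ of the input is bounded. The price is a factor that is a tower of exponentials in $k$, so one wants to know the height of this tower. Fichte and Hecher~\cite{FH19} studied the height for answer set programming (ASP). Counting the projected answer sets of a program involves three quantifier blocks: one counts over the projection atoms, asks for an extension to the other atoms, and tests all smaller models of the reduct. For disjunctive programs they obtain a tower of height three. The same pattern holds for quantified Boolean formulas (QBFs), where every block costs one exponential~\cite{Chen04,PV06,FHP20}.

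Their results also contain an exception. For normal and head-cycle-free programs the tower has height two, with $k\log k$ on top. Here the innermost block ranges over the models of a Horn formula, and it costs only a logarithmic factor. The exception agrees with classical complexity, since the problem also moves down one level in the hierarchy of counting classes. One might therefore expect that the height simply follows the level of the problem. One might also expect that only the innermost block can ever be saved.

We show that both expectations are wrong. We use the existentially restricted formulas of Chen~\cite{Chen09}. The existential variables are subject to constraints from a language $\Gamma$, and each constraint is guarded by literals over the other variables. For Horn constraints these are the extended quantified Horn formulas~\cite{KKF95}, whose evaluation stays in $\coNP$ for every fixed number of blocks.

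Our results concern $2\ell$ blocks, for fixed $\ell\ge 2$.
\begin{enumerate}
\item For Horn, dual Horn, Krom and affine constraints, we evaluate and count with a tower of height $\ell$ in place of $2\ell$. The main step removes \emph{two} blocks at the cost of \emph{one} exponential in the width and returns constraints of the same kind, so it can be repeated.
\item We classify all finite Boolean languages that contain equality and both constants into three types. For each type we determine the height of the tower and, up to a constant factor, the term on its top (Theorem~\ref{thm:main} and Table~\ref{tbl}). The lower bounds assume $\NP\not\subseteq\SUBEXP$.
\item Under this assumption, every height $\ell\ge2$ is optimal for a $\coNP$-complete fragment of the extended quantified Horn formulas (Corollary~\ref{cor:horn}).
\end{enumerate}

\para{Related Work.}
Chen~\cite{Chen04} gave the tower upper bound for quantified constraints. It was obtained for projected model counting by Fichte et al.~\cite{FHMW18} and for counting models of QBFs by Capelli and Mengel~\cite{CM19}. Lower bounds for unrestricted QBFs are due to Pan and Vardi~\cite{PV06}, Lampis and Mitsou~\cite{LM17}, and Fichte, Hecher and Pfandler~\cite{FHP20}. Our case of height $2\ell$ is essentially their result, and our other lower bounds borrow their idea of trading quantifiers for a logarithm of the width. The new cases are those of height $\ell$.

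Hecher~\cite{H22,H23} gave reductions showing that the factor $\log k$ for normal programs is inherent. As in~\cite{LMS18}, such factors come from encoding permutations, and ours does too. Marx and Mitsou~\cite{MM16} proved double- and triple-exponential bounds for problems on the second and third levels of the polynomial hierarchy. Foucaud et al.~\cite{Fou24} showed that height two already occurs for natural problems in $\NP$. We are not aware of an earlier tight bound of height three or more for a previously studied problem in $\NP$ or $\coNP$.

Most of these lower bounds were stated under the exponential time hypothesis, which was refuted in 2026; see~\cite{MIT26}. We therefore prove all the reductions that we need. Our assumption is implied by the Satisfiability Hypothesis advocated in~\cite{MIT26}.

\section{Preliminaries}

\textbf{Basics and Computational Complexity.}
We write $[n]=\{1,\dots,n\}$, $\tow(0,x)=x$ and $\tow(h+1,x)=2^{\tow(h,x)}$. The $j$-fold iterated binary logarithm is $\log^{(j)}$, and $\|Q\|$ is the size of an input $Q$. The assumption $\NP\not\subseteq\SUBEXP$ says that for some $\varepsilon>0$, \textsc{3-Sat} on inputs of length $n$ has no algorithm running in time $2^{O(n^\varepsilon)}$.

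\para{Constraint Languages.}
A \emph{language} $\Gamma$ is a finite set of Boolean relations. A \emph{constraint} over $\Gamma$ applies one of them to a tuple of variables. A clause is \emph{negative} if it has no positive literal; this includes the empty clause. A relation is called
\begin{itemize}
\item \emph{Horn} if it is a conjunction of clauses with at most one positive literal;
\item \emph{implicative} if it is a conjunction of positive unit clauses, implications $y\to y'$ and negative clauses;
\item \emph{Krom} if it is a conjunction of clauses with at most two literals;
\item \emph{affine} if it is a conjunction of linear equations over $\mathbb F_2$.
\end{itemize}
The \emph{dual} notions arise by complementing all variables. A language has one of these properties if all its relations do.

A language has \emph{type A} if it is Krom, affine, implicative or dual implicative. It has \emph{type B} if it is Horn or dual Horn but not of type A. All other languages have \emph{type C}. A \emph{pp-definition} over $\Gamma$ is an existentially quantified conjunction of constraints over $\Gamma$.

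\begin{proposition}\label{prop:post}
Let $\Gamma$ contain equality and the unary relations $\{0\}$ and $\{1\}$.
\begin{enumerate}
\item If $\Gamma$ has type C, then every Boolean relation has a pp-definition over $\Gamma$~\textup{\cite{Sch78}}.
\item If $\Gamma$ is Horn but not implicative, then every Horn relation has a pp-definition over $\Gamma$ \textup{(Post's lattice; see~\cite{CKZ08})}.
\end{enumerate}
\end{proposition}

\para{Projected Counting under Alternation.}
An \emph{instance $Q$ with $\ell$ levels} has pairwise disjoint, possibly empty sets $X_1,\dots,X_\ell$ of \emph{control variables} and $Y_1,\dots,Y_\ell$ of \emph{witness variables}. It contains a set $\Phi$ of \emph{guarded constraints} $C\leftarrow G$. Here $C$ is a constraint on witness variables, and the \emph{guard} $G$ is a possibly empty set of literals over control variables. A guarded constraint is \emph{active} if all literals of its guard are true, and $\Phi$ holds if all active constraints hold. The instance also contains a CNF formula $F_i$ over $X_1\cup\dots\cup X_i$ for each $i\in[\ell]$. We let
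\[
Q(X_1)\;:=\;\exists Y_1\,\forall X_2\bigl(F_2\to\exists Y_2\cdots\forall X_\ell\,(F_\ell\to\exists Y_\ell\,\Phi)\cdots\bigr).
\]
The \emph{count} of $Q$ is the number of assignments to $X_1$ that satisfy $F_1\wedge Q(X_1)$. The instance is \emph{valid} if every model of $F_1$ satisfies $Q(X_1)$.

For instances with $\ell$ levels and constraints over $\Gamma$, the problem $\CQ_\ell(\Gamma)$ asks for the count and $\DQ_\ell(\Gamma)$ asks for validity. Validity is decided by comparing the count with the count obtained for $\Phi=\emptyset$. So we prove upper bounds for counting and lower bounds for validity. An instance is \emph{plain} if no $F_i$ has any clauses. Validity of a plain instance is the truth of the QBF $\forall X_1\exists Y_1\cdots\forall X_\ell\exists Y_\ell\,\Phi$, which has $2\ell$ blocks.

\begin{example}\label{ex:bus}
Let $s\in X_2$, $b\in Y_2$ and $z_1,z_1',z_2,z_2'\in Y_1$, and let $\Phi$ consist of
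\[
z_1=b\leftarrow s,\qquad b=z_1'\leftarrow s,\qquad z_2=b\leftarrow\neg s,\qquad b=z_2'\leftarrow\neg s .
\]
Then $\forall s\,\exists b\,\Phi$ is equivalent to $z_1=z_1'\wedge z_2=z_2'$. With $k$ control variables in place of $s$, we can pass $2^k$ equalities through $k+1$ shared variables.
\end{example}

\para{Tree Decompositions (TDs).}
The \emph{items} of an instance are its guarded constraints and the clauses of the $F_i$. The \emph{primal graph} has the variables as vertices and joins two of them if they occur in a common item. A \emph{TD} is a rooted tree with a set $\chi(t)$ of variables, the \emph{bag}, at each node $t$. Every edge must lie in some bag, and the nodes whose bags contain a given variable must form a non-empty subtree. The \emph{width} is the largest bag size minus one, and the \emph{treewidth} is the least width of a TD. A \emph{path decomposition} is a TD whose tree is a path. In running times we assume $k\ge2$.

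If the treewidth is $k$, a TD of width at most $2k+1$ can be found in time $2^{O(k)}\poly(\|Q\|)$~\cite{Kor21}. In polynomial time and without increasing the width, a TD can be made \emph{nice}. This means that the root and the leaves have empty bags, and that every inner node is of one of four sorts. A \emph{join} node has two children with the same bag as itself. An \emph{introduce} or \emph{remove} node has one child and adds or deletes one variable. An \emph{item} node has one child with the same bag and owns one item, whose variables lie in that bag. Every item is owned by exactly one node. Note that every variable is removed at exactly one node.

\begin{example}\label{ex:asp}
Let $\Pi$ be a normal program with projection atoms $P$ and a nice TD of width $k$. Let $X_1=P$, let $X_2$ contain the other atoms, and let $Y_1$ and $F_1$ be empty. The formula $F_2$ says that the interpretation $I$ is a model of $\Pi$. The block $Y_2$ has a copy $a'$ of each atom $a$ and a variable $v_t$ for each node $t$.

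A rule with head $h$, positive body $B^+$ and negative body $B^-$ yields the clause $\bigwedge_{a\in B^+}a'\to h'$ with guard $\{\neg a\mid a\in B^-\}$. A node $t$ that removes $a$ from its child $t'$ yields $(v_{t'}\to v_t)\leftarrow\neg a$ and $(v_{t'}\wedge a'\to v_t)\leftarrow a$. At every other node, the conjunction of the variables $v_{t'}$ of the children implies $v_t$. We add $\neg v_t$ for the root.

For a model $I$, the active constraints are satisfiable exactly if the least model of the reduct misses an atom of $I$, that is, if $I$ is not an answer set. So $\Pi$ has $2^{|P|}-c$ projected answer sets, where $c$ is the count of a Horn instance of treewidth $O(k)$. The bound $\tow(2,O(k\log k))$ of~\cite{FH19} is thus a case of Theorem~\ref{thm:upper} below with $\ell=2$ and $Y_1=\emptyset$.
\end{example}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $\ell\ge2$ and a language $\Gamma$ that contains equality, $\{0\}$ and $\{1\}$. Let
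\[
(h,g(k))=\begin{cases}(\ell,\;k)&\text{if $\Gamma$ has type A,}\\(\ell,\;k\log k)&\text{if $\Gamma$ has type B,}\\(2\ell,\;k)&\text{if $\Gamma$ has type C.}\end{cases}
\]
On instances $Q$ of treewidth $k$, both $\CQ_\ell(\Gamma)$ and $\DQ_\ell(\Gamma)$ can be solved in time $\tow(h,O(g(k)))\cdot\poly(\|Q\|)$. Unless $\NP\subseteq\SUBEXP$, neither can be solved in time $\tow(h,o(g(k)))\cdot\poly(\|Q\|)$, even on plain instances given with a path decomposition of width $k$.
\end{theorem}

\section{Dynamic Programming on TDs}\label{sec:elim}

In this section we remove the innermost level of an instance. We consider four \emph{kinds} of instances, in which the constraints need not come from a finite language. In a \emph{Horn}, \emph{Krom} or \emph{affine} instance, every constraint is a single Horn clause, Krom clause or linear equation, respectively. In an \emph{implicative} instance, every constraint is a positive unit clause, an implication, or a negative clause with at most $d$ literals, where $d$ is a fixed constant. All kinds except the affine one are \emph{clausal}. We put $g(k)=k\log k$ for the Horn kind and $g(k)=k$ for the others.

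Fix such an instance with $\ell\ge2$ levels and a nice TD of width $k$. Write $X=X_\ell$, $Y=Y_\ell$ and $F=F_\ell$. Let $X'$ and $Z$ be the remaining control and witness variables. The innermost level is the formula
\[
E(X',Z)\;:=\;\forall X\,(F\to\exists Y\,\Phi).
\]
We split each clause as $C^Y\vee C^Z$ into its \emph{$Y$-part} and its \emph{$Z$-part}. We write each equation as $C^Y+C^Z=0$, where $C^Y$ is linear in $Y$ and $C^Z$ is affine in $Z$.

Once $X'$ is fixed, $E$ is a conjunction of possibly exponentially many constraints on $Z$. We first build a nondeterministic table algorithm whose runs output these constraints. We then express their conjunction with one new witness variable per state.

\para{Generating the Consequences of a Level.}
A \emph{generator} gives each node $t$ its own finite sets of \emph{states} and \emph{transitions}. Some states of the root are \emph{accepting}. A transition $\delta$ at $t$ has
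\begin{itemize}
\item a \emph{target}, which is a state of $t$, and one \emph{source} state at each child of $t$;
\item a guard $G_\delta$, which is a set of literals over $X'\cap\chi(t)$;
\item a \emph{label} $L_\delta$ over $Z\cap\chi(t)$, which is a clause in the clausal kinds and an affine form otherwise.
\end{itemize}
A \emph{partial run} at $t$ picks one transition at every node of the subtree of $t$, so that the sources of each picked transition are the targets picked at the children. A \emph{run} is a partial run at the root whose target there is accepting. An assignment $\xi$ to $X'$ \emph{enables} a partial run if it satisfies all its guards. The \emph{output} of a run is the clause $\bigvee_\delta L_\delta$ or the equation $\sum_\delta L_\delta=0$, taken over its transitions.

The \emph{weight} of a clause is its number of literals in the Krom kind, and its number of positive literals in the Horn and implicative kinds. The \emph{weight limit} is $2$ in the former case and $1$ in the latter.

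\begin{lemma}\label{lem:gen}
In time $2^{O(g(k))}\poly(\|Q\|)$ one can construct a generator with $2^{O(g(k))}$ states and transitions per node such that the following holds.
\begin{enumerate}
\item[\textup{(G1)}] For all assignments $\xi$ to $X'$ and $\zeta$ to $Z$, the formula $E(\xi,\zeta)$ is true if and only if $\zeta$ satisfies the output of every run enabled by $\xi$.
\item[\textup{(G2)}] In the clausal kinds, every state has a non-negative integer weight within the limit. In each transition, the weight of the target is the sum of the weights of the label and the sources.
\end{enumerate}
\end{lemma}

\begin{proof}
Unless stated otherwise, a transition has the empty guard, and its label is the empty clause or the zero form. A state has up to three components.

The first component is an assignment to $X\cap\chi(t)$. Values are guessed at introduce nodes and must agree at join nodes, so a run determines an assignment $\alpha$ to $X$. At a node that owns a clause of $F$, the guard is any assignment to $X'\cap\chi(t)$ that satisfies the clause together with the stored values. At a node that owns $C\leftarrow G$, the run may always skip the item. It may also \emph{use} it if the stored values satisfy the $X$-literals of $G$. In that case the guard consists of the $X'$-literals of $G$, and the label is $C^Z$.

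The second component, present in the clausal kinds, is the total weight of the labels so far. We omit transitions that exceed the limit. This gives (G2).

Call a set $U\subseteq\Phi$ \emph{conflicting} if its $Y$-parts are jointly unsatisfiable (clausal kinds) or sum to the zero form (affine kind). The third component is a nondeterministic test that can accept exactly if the set $U$ of used items is conflicting.

\emph{Affine.} We store the coefficients of the variables of $Y\cap\chi(t)$ in the sum of the $Y$-parts used so far. Join nodes add the two vectors. A variable may be removed only if its coefficient is zero, and every root state accepts. There are at most $2^{k+1}$ values.

\emph{Horn.} We use the rows of the table algorithm of Fichte and Hecher~\cite{FH19}. Give every negative $Y$-part a new head $\bot$, which is treated as a member of all bags. Then $U$ is conflicting exactly if there is a linearly ordered set $I\subseteq Y\cup\{\bot\}$ that contains $\bot$ and all of whose elements are \emph{proven}. An element is proven if it is the head of a used $Y$-part whose body consists of earlier elements of $I$.

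We store the restriction of $I$ and its order to the bag, and the subset proven so far. Membership and position are guessed at introduce nodes. Join nodes require the same ordered set and unite the proven subsets. An element of $I$ may be removed only if it is proven, and the root accepts if $\bot$ is proven. Two linear orders that agree on their common elements have a common linear extension. By induction along the tree, the stored orders therefore extend to one order on $I$. So the test is correct, and it has at most $3^{k+2}(k+2)!$ values.

\emph{Krom.} A used $Y$-part $\lambda\vee\lambda'$ gives arcs $\neg\lambda\to\lambda'$ and $\neg\lambda'\to\lambda$, where a unit clause is read as $\lambda\vee\lambda$. The set $U$ is conflicting exactly if some $Y$-part is empty or some variable $y$ has paths from $y$ to $\neg y$ and from $\neg y$ to $y$~\cite{APT79}.

The run \emph{marks} exactly one object, either a used empty $Y$-part or a variable at its remove node. One bit of the state suffices to enforce this. The run also puts arcs into two sets $P_1$ and $P_2$, which may overlap. For each of the sets and each literal over $Y\cap\chi(t)$, we store the in-degree and out-degree so far. They are added at join nodes and may never exceed one. When an unmarked variable is removed, each of its literals must have equal in- and out-degree in each set. When the marked variable $y$ is removed, $y$ must have just an outgoing arc and $\neg y$ just an incoming arc in $P_1$, and conversely in $P_2$.

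Two simple paths meet these conditions. Conversely, if the conditions hold, the walk from $y$ along $P_1$ cannot revisit a literal and can only stop at $\neg y$. The same applies to $P_2$. The test has $2^{O(k)}$ values. (Ignoring disjoint cycles in this way is familiar from the simulation of two-way automata~\cite{Kap05}.)

\emph{Implicative.} Here $U$ is conflicting exactly if, for some negative $Y$-part $\neg y_1\vee\dots\vee\neg y_j$, each $y_i$ can be reached from a positive unit clause along implications. The run marks exactly one used negative $Y$-part and chooses arc sets $P_1,\dots,P_d$. An implication is an arc, and a positive unit clause is an arc that enters its variable from outside. The marked clause contributes to $P_i$ an arc that leaves $y_i$ to the outside, for each $i\le j$. In each set, every variable must have equal in- and out-degree, at most one. Walking backwards along $P_i$ from $y_i$ then ends in a unit clause, and simple paths meet the conditions. This test also has $2^{O(k)}$ values.

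It remains to prove (G1). The runs enabled by $\xi$ realize exactly the pairs $(\alpha,U)$ in which $(\xi,\alpha)$ satisfies $F$ and $U$ is a conflicting set of active items, with $Z$-parts of total weight within the limit in the clausal kinds. If $\zeta$ falsifies the output of such a run, then no assignment to $Y$ satisfies $U$ under $\zeta$. Hence $E(\xi,\zeta)$ is false.

Conversely, let $E(\xi,\zeta)$ be false, and let $\alpha$ be a counterexample. In the affine kind, some active equations add up to $0=1$ after substituting $\zeta$. They form a conflicting set whose output is false.

In the clausal kinds, the active items whose $Z$-parts are false under $\zeta$ form a conflicting set. Let $U$ be a minimal conflicting subset. We only have to check the weight limit. A minimal unsatisfiable family of Horn clauses has exactly one negative clause, namely one that is violated by the least model of the non-negative ones. An item with a positive literal in its $Z$-part has a negative $Y$-part. So the weight is at most one in the Horn and implicative kinds.

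In the Krom kind, if some $Y$-part is empty, then $|U|=1$ and we are done. Otherwise the weight is at most the number of unit $Y$-parts. Suppose that there are three of them. Omitting each in turn gives three assignments that satisfy all the other $Y$-parts. Their pointwise majority satisfies the three unit clauses, and also every Krom clause that holds in all three assignments. This contradicts the fact that $U$ is conflicting.
\end{proof}

\para{Removing a Level.}
The generator has exponentially many states in $k$. Determinizing it would cost a second exponential, which the next lemma avoids.

\begin{lemma}\label{lem:elim}
In time $2^{O(g(k))}\poly(\|Q\|)$ one can compute an instance with $\ell-1$ levels and the same count, together with a TD of width $2^{O(g(k))}$. The new instance is Krom if $Q$ is Krom, affine if $Q$ is affine, and Horn if $Q$ is Horn or implicative.
\end{lemma}

\begin{proof}
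Take the generator of Lemma~\ref{lem:gen}. A transition is \emph{useful} under $\xi$ if it occurs in a run enabled by $\xi$.

\emph{New control variables.} For all states $s$ and transitions $\delta$, we define
\begin{align*}
e_\delta&\leftrightarrow\bigwedge G_\delta\wedge\bigwedge_{s\text{ source of }\delta}r_s,&
r_s&\leftrightarrow\bigvee_{\delta\text{ with target }s}e_\delta,\\
u_\delta&\leftrightarrow e_\delta\wedge o_{\text{target of }\delta},&
o_s&\leftrightarrow\bigvee_{\delta\text{ with source }s}u_\delta .
\end{align*}
For a root state $s$, the variable $o_s$ is instead the constant that says whether $s$ is accepting. These definitions are acyclic, so each $\xi$ has exactly one extension that satisfies them. By induction from the leaves, $r_s$ is true exactly if an enabled partial run has target $s$. By induction from the root, $u_\delta$ is true exactly if $\delta$ is useful. We add the new variables to $X_{\ell-1}$ and their definitions, in clausal form, to $F_{\ell-1}$. Since the extension is unique, this changes neither a universal quantification nor a count.

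\emph{New witness variables.} Let $W$ contain a variable $w_s$ for every state $s$ of a non-root node. For each transition $\delta$ with target $s$ and sources $s_1,\dots,s_j$, where $0\le j\le2$, let $\Psi$ contain
\begin{align}
L_\delta\vee\neg w_{s_1}\vee\dots\vee\neg w_{s_j}\vee w_s\;&\leftarrow u_\delta&&\text{in the clausal kinds,}\label{eq:cl}\\
L_\delta+w_{s_1}+\dots+w_{s_j}+w_s=0\;&\leftarrow u_\delta&&\text{in the affine kind.}\label{eq:aff}
\end{align}
At the root we omit $w_s$. We claim that $E(\xi,\zeta)$ holds if and only if $\exists W\,\Psi$ holds under $\zeta$ and the extension of $\xi$.

Suppose that $\Psi$ is satisfied, and consider an enabled run. All its transitions are useful. If all its labels were false, then \eqref{eq:cl} would force $w_s=1$ for its states, from the leaves upwards, and the clause at the root would be violated. In the affine kind we add up \eqref{eq:aff} over the run. Each $w_s$ occurs twice and cancels, which leaves the output. So $E(\xi,\zeta)$ holds by (G1).

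Conversely, suppose that $\zeta$ satisfies the outputs of all enabled runs. In the clausal kinds, set $w_s=1$ exactly if some enabled partial run with target $s$ has only false labels. This satisfies all active clauses \eqref{eq:cl} below the root. A useful transition at the root has an accepting target, so a violation there would give an enabled run with a false output.

In the affine kind, let $s$ be a state of an enabled run $\rho$. Every enabled partial run with target $s$ can be completed by the part of $\rho$ outside the subtree of $s$, and the total sum of labels is then zero. So all these partial runs have the same sum of labels under $\zeta$. Let $w_s$ be this sum, and set the remaining variables to zero. This satisfies \eqref{eq:aff} for every useful transition, which proves the claim.

\emph{Restoring the kind.} The constraints \eqref{eq:aff} are already equations. In the Horn and implicative kinds, replace $w_s$ by its negation for every state $s$ of weight one. Consider a clause~\eqref{eq:cl}. If the target has weight zero, then by (G2) only $w_s$ can be a positive literal. If it has weight one, then the literal of the target has become negative, and the label and the sources contribute exactly one positive literal. So the clause is Horn.

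In the Krom kind, substitute $w_s=1$ for states of weight zero and $w_s=0$ for states of weight two, and delete satisfied clauses. In a remaining clause, the label and the sources contribute as many literals as the weight of the target. The target itself contributes a literal only if its weight is one. So the clause is Krom.

The substitution only restricts $W$, so the first direction of the claim still holds. For the second direction, we check that the assignment chosen above agrees with the substitution on each state $s$ of an enabled run $\rho$. Only such states occur in active clauses. If $s$ has weight zero, then all labels of $\rho$ in the subtree of $s$ are empty, so $w_s=1$. If $s$ has weight two, then all labels of $\rho$ outside this subtree are empty. In that case $w_s=1$ would give an enabled run with a false output, so $w_s=0$.

\emph{The new instance.} Delete $X_\ell$, $Y_\ell$ and $F_\ell$, replace $\Phi$ by $\Psi$, and add $W$ to $Y_{\ell-1}$. By the claim, the count is unchanged. Keep the tree of the TD. The new bag of $t$ consists of $\chi(t)\setminus(X\cup Y)$ and the variables that belong to the transitions of $t$, the states of $t$ and the states of its children. Every item lies in a bag, and each new variable occurs in one bag or in two adjacent bags. The width is $2^{O(g(k))}$.
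\end{proof}

\section{Dynamic Programming for $\CQ$}

Repeating Lemma~\ref{lem:elim} leaves an instance with one level, which is a projected model counting problem. The algorithms of~\cite{FHMW18,FH19} keep an intersection count for every set of rows with a common projection, and this would cost two more exponentials. For Horn constraints it is enough to keep these counts for \emph{chains}. The cancellation behind this is the classical one for chains in a poset with a least element~\cite{Rota64}.

We identify an assignment to a set $B$ of variables with the set of its true variables. A \emph{chain} over $B$ is a possibly empty family of subsets of $B$ that is totally ordered by inclusion. For $y\in B$, let $\pr(J)=J\setminus\{y\}$, and apply $\pr$ to a family elementwise. We write $\mathbf 1[\cdot]$ for the truth value of a condition.

\begin{lemma}\label{lem:chain}
Let $R\subseteq2^B$ be closed under pairwise intersection, and let $c$ be a chain over $B\setminus\{y\}$. Then
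\[
\mathbf 1[c\subseteq\pr(R)]=\sum_{\substack{c'\text{ chain over }B\\ \pr(c')=c}}(-1)^{|c'|-|c|}\;\mathbf 1[c'\subseteq R].
\]
\end{lemma}

\begin{proof}
If a family $S$ is closed under pairwise intersection, then the sum of $(-1)^{|c'|}$ over all chains $c'\subseteq S$ is $\mathbf 1[S=\emptyset]$. Indeed, a non-empty $S$ has a least member, and adding or deleting it pairs up chains of opposite sign.

For each $c_0\subseteq c$, the family $R\cap\pr^{-1}(c_0)$ is closed under pairwise intersection, since $c_0$ is a chain. So the sum of $(-1)^{|c'|}$ over the chains $c'\subseteq R$ with $\pr(c')\subseteq c_0$ equals $\mathbf 1[c_0\cap\pr(R)=\emptyset]$. By inclusion-exclusion, the sum over those with $\pr(c')=c$ is
\[
\sum_{c_0\subseteq c\setminus\pr(R)}(-1)^{|c|-|c_0|}=(-1)^{|c|}\;\mathbf 1[c\subseteq\pr(R)].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:base}
The count of a Horn, Krom or affine instance $Q$ with one level and a given TD of width $k$ can be computed in time $2^{O(k^2)}\poly(\|Q\|)$.
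\end{lemma}

\begin{proof}
Make the TD nice. Let $A_t$ be the set of assignments $\alpha$ to the control variables in the subtree of $t$ that satisfy the clauses of $F_1$ owned in that subtree. For $\alpha\in A_t$, consider the assignments to the witness variables of the subtree that satisfy its active constraints. Let $R_t(\alpha)$ be the set of their restrictions to $Y_1\cap\chi(t)$. We need the number of $\alpha$ with $R_t(\alpha)\neq\emptyset$ at the root.

The set $R_t(\alpha)$ is determined by the corresponding sets at the children and by the values of $\alpha$ on the bag. It arises by adding an unconstrained variable, projecting, or intersecting. These operations preserve Krom and affine relations, and there are only $2^{O(k^2)}$ such relations on a bag. In these two cases we store, for every pair $(a,R)$, the number of $\alpha\in A_t$ that restrict to $a$ on the bag and have $R_t(\alpha)=R$. Counts are multiplied at join nodes and added whenever they lead to the same pair.

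In the Horn case, $R_t(\alpha)$ is closed under pairwise intersection. For an assignment $a$ to $X_1\cap\chi(t)$ and a chain $c$ over $Y_1\cap\chi(t)$, we store
\[
n_t(a,c):=\bigl|\{\alpha\in A_t\mid\alpha\text{ extends }a\text{ and }c\subseteq R_t(\alpha)\}\bigr|.
\]
At a leaf, both entries are $1$. At a join node we multiply the entries of the children. At a node with one child $t'$ we proceed as follows.
\begin{itemize}
\item If $t$ introduces a control variable, we copy the entry for both values. If it removes one, we add the two entries.
\item If $t$ owns a clause of $F_1$, we set to zero the entries whose $a$ violates it. If it owns $C\leftarrow G$, we set to zero the entries in which $a$ satisfies $G$ and some member of $c$ violates $C$.
\item If $t$ introduces a witness variable $y$, then $n_t(a,c)=n_{t'}(a,\pr(c))$.
\item If $t$ removes a witness variable $y$, then $n_t(a,c)=\sum_{\pr(c')=c}(-1)^{|c'|-|c|}\,n_{t'}(a,c')$. This follows by summing Lemma~\ref{lem:chain} over $\alpha$.
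\end{itemize}
The count is the entry for the chain $\{\emptyset\}$ at the root. A chain is determined by its length and by the first member, if any, that contains each variable. So there are at most $(k+3)^{k+2}$ chains. All entries are at most $2^{|X_1|}$, which gives the time bound.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $\ell\ge2$. The count of an instance $Q$ with $\ell$ levels and treewidth $k$ can be computed in time $\tow(\ell,O(k\log k))\cdot\poly(\|Q\|)$ if $Q$ is Horn, and in time $\tow(\ell,O(k))\cdot\poly(\|Q\|)$ if $Q$ is Krom, affine or implicative.
\end{theorem}

\begin{proof}
Compute a TD of width $O(k)$, apply Lemma~\ref{lem:elim} $\ell-1$ times, and finish with Lemma~\ref{lem:base}. Let $k_j$ be the bound on the width after $j$ applications. Then $k_1=2^{O(g(k))}$ and $k_{j+1}=2^{O(k_j^2)}$. For $j\ge1$ and $x\ge1$, every fixed polynomial in $\tow(j,x)$ is at most $\tow(j,O(x))$. By induction, $k_j\le\tow(j,O(g(k)))$. The whole computation takes time $2^{O(k_{\ell-1}^2)}\poly(\|Q\|)\le\tow(\ell,O(g(k)))\cdot\poly(\|Q\|)$.
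\end{proof}

For a language of type A or B, we replace each constraint by its defining clauses or equations, all with the same guard. In the dual cases we first complement the witness variables. This adds no edges to the primal graph, so Theorem~\ref{thm:upper} gives the upper bounds of Theorem~\ref{thm:main} for these types.

\para{Lower Bounds for Tractable Languages.}
Example~\ref{ex:bus} shows that one level can reduce the width to its logarithm. The construction cannot be repeated as it stands, since its separator consists of control variables, which equality constraints cannot copy. We therefore let witness variables carry the address.

Let $K\ge2$. A \emph{coupler for $K$ addresses with $r$ lines} consists of conjunctions of constraints $\Left_i(z,\bar b)$ and $\Right_i(\bar b,z')$ for $i\in[K]$, where $\bar b$ is a vector of $r$ variables, such that
\[
\exists\bar b\,\bigl(\Left_i(z,\bar b)\wedge\Right_{i'}(\bar b,z')\bigr)\quad\text{holds if and only if}\quad i\ne i'\text{ or }z=z'.
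\]
In particular, each side alone is satisfiable for either value of $z$ or $z'$.

\begin{lemma}\label{lem:coupler}
In time polynomial in $K$ one can construct \textup{(a)} a coupler made of equalities with $r=O(\log K)$, and \textup{(b)} a coupler made of Horn clauses of length at most three with $r\log r=O(\log K)$.
\end{lemma}

\begin{proof}
(a) Let $q$ be the least odd number with $2^q\ge K$. The lines are $b_{j,0}$ and $b_{j,1}$ for $j\in[q]$. Give each address $i$ its own word $c\in\{0,1\}^q$, and consider the path $z,b_{1,c_1},\dots,b_{q,c_q},z'$. Its odd-numbered edges are the equalities of $\Left_i$, and its even-numbered edges are those of $\Right_i$. If $i=i'$, the two sides connect $z$ to $z'$. If the two words differ at position $j$, then the $j$-th and the $(j+1)$-st edge touch different lines among $b_{j,0},b_{j,1}$. So $z$ and $z'$ lie in different components, and all their values extend.

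(b) Let $q$ be least with $q!\ge K$. For a permutation $\pi$ of $[q]$ and lines $f_j,f'_j$ with $j\in[q]$, let
\begin{align*}
S_\pi(z)&:=(z\to f_{\pi(1)})\wedge\bigwedge_{j<q}(f'_j\to f_{\pi(j+1)}),\\
T_\pi(z')&:=(f_{\pi(1)}\to f'_1)\wedge\bigwedge_{1<j\le q}(f'_{j-1}\wedge f_{\pi(j)}\to f'_j)\wedge(f'_q\to z').
\end{align*}
Consider $S_\pi(z)\wedge T_\sigma(z')$. If $z=0$, setting all lines to $0$ satisfies it. If $z=1$ and $\pi=\sigma$, all lines are forced to $1$, and the formula is satisfiable exactly if $z'=1$. If $\pi$ and $\sigma$ first differ at position $j$, set exactly $f_{\pi(1)},\dots,f_{\pi(j)}$ and $f'_1,\dots,f'_{j-1}$ to $1$. Then $f_{\sigma(j)}=0$, and the formula is satisfied for all $z,z'$.

So the formula enforces $z\to z'$ if $\pi=\sigma$, and nothing otherwise. Give each address $i$ its own permutation $\pi$. Let $\tilde S_\pi$ and $\tilde T_\pi$ be copies on a second set of lines, and put $\Left_i=S_\pi(z)\wedge\tilde T_\pi(z)$ and $\Right_i=T_\pi(z')\wedge\tilde S_\pi(z')$. This is a coupler with $r=4q$ lines.
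\end{proof}

An \emph{$(a,K)$-layout} of an instance is a path decomposition together with a set of witness variables, called \emph{heavy}, such that each bag has at most $K$ heavy variables and at most $a$ other variables.

\begin{lemma}\label{lem:compress}
Suppose we are given a plain instance with $\ell$ levels and constraints of arity at most two, an $(a,K)$-layout of it, and a coupler for $K$ addresses with $r$ lines. In polynomial time one can compute a plain instance with $\ell+1$ levels that is valid exactly if the given one is, together with an $(a+5,4r)$-layout. It uses only the relations of the given instance, those of the coupler, and equality.
\end{lemma}

\begin{proof}
Number the bags $1,\dots,N$. By repeating bags, we may assume that every item is owned by a bag containing its variables and that each bag owns at most one item. A heavy variable occupies an interval of bags. So we can greedily assign each heavy variable a \emph{slot} in $[K]$ such that variables in a common bag have different slots.

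If a heavy variable has slot $i$ and lies in bag $j$, create a copy $z_{j,i}$ in the same quantifier block. Rewrite the item of bag $j$ with the copies $z_{j,i}$, and delete the original heavy variables. Let $M_j$ be the set of slots that hold the same variable in bags $j$ and $j+1$. The rewritten instance is equivalent to the given one if we add the equalities
\begin{equation}\label{eq:wires}
z_{j,i}=z_{j+1,i}\qquad(j<N,\ i\in M_j).
\end{equation}
We express them by a new innermost level. For each $j<N$, it has control variables $s_{j,1},\dots,s_{j,2K}$ and vectors $\bar b_{j,0},\dots,\bar b_{j,2K}$ of $r$ witness variables each. We add the following, where a guard applies to every conjunct:
\begin{align*}
\bar b_{j,p-1}=\bar b_{j,p}\;&\leftarrow\neg s_{j,p}&&(p\in[2K]),\\
\Left_i(z_{j,i},\bar b_{j,i})\;&\leftarrow s_{j,i}&&(i\in M_j),\\
\Right_i(\bar b_{j,K+i-1},z_{j+1,i})\;&\leftarrow s_{j,K+i}&&(i\in M_j).
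\end{align*}
The true variables $s_{j,p}$ cut the sequence $\bar b_{j,0},\dots,\bar b_{j,2K}$ into segments of vectors that must be equal. An active $\Left_i$ is attached to the segment that begins at its cut, and an active $\Right_i$ to the segment that ends at its cut. Each segment thus carries at most one of each. If \eqref{eq:wires} holds, the coupler property gives values for every segment. Conversely, let $i\in M_j$. Making only $s_{j,i}$ and $s_{j,K+i}$ true attaches $\Left_i$ and $\Right_i$ to the same segment and enforces $z_{j,i}=z_{j+1,i}$. So the new level is equivalent to \eqref{eq:wires}. The rewritten items do not contain the new variables, and hence validity is preserved.

The new layout has a bag for each pair $(j,i)\in[N]\times[K]$, in lexicographic order. This bag contains the non-heavy variables of bag $j$ and the at most two copies used by the item of bag $j$. It also contains those of
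\[
z_{j,i},\quad s_{j,i},\quad s_{j-1,K+i},\qquad\bar b_{j,i-1},\quad\bar b_{j,i},\quad\bar b_{j-1,K+i-1},\quad\bar b_{j-1,K+i}
\]
that exist. Every item lies in a bag, and every variable occupies consecutive bags. In particular, $\bar b_{j,K}$ lies in the bags $(j,K)$ and $(j+1,1)$. Declaring exactly the variables of the vectors $\bar b_{j,p}$ heavy gives an $(a+5,4r)$-layout.
\end{proof}

The corresponding reduction for type C follows the method of~\cite{PV06,FHP20}. Its proof is in the appendix.

\begin{lemma}\label{lem:hard}
Fix $\ell\ge1$ and a language $\Gamma$ of type C that contains equality, $\{0\}$ and $\{1\}$. From a 3-CNF formula $\varphi$ of length $n$, one can compute in polynomial time a plain instance of $\DQ_\ell(\Gamma)$ that is valid exactly if $\varphi$ is unsatisfiable, together with a path decomposition of width $O(\log^{(2\ell-1)}n)$.
\end{lemma}

\begin{theorem}[Lower Bound]\label{thm:lower}
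Let $\ell$, $\Gamma$, $h$ and $g$ be as in Theorem~\ref{thm:main}. Unless $\NP\subseteq\SUBEXP$, the problem $\DQ_\ell(\Gamma)$ cannot be solved in time $\tow(h,o(g(k)))\cdot\poly(\|Q\|)$ on plain instances given with a path decomposition of width $k$.
\end{theorem}

\begin{proof}
Let $\varphi=C_1\wedge\dots\wedge C_m$ be a 3-CNF formula of sufficiently large length $n$. We construct in polynomial time a plain instance that is valid exactly if $\varphi$ is unsatisfiable, with a path decomposition whose width $k$ satisfies
\begin{equation}\label{eq:width}
g(k)=O(\log^{(h-1)}n).
\end{equation}
For type C this is Lemma~\ref{lem:hard}.

For types A and B, we start with one level. Let $X_1$ be the variables of $\varphi$ and $Y_1=\{y_0,\dots,y_m\}$. Take the constraints $y_0=1$ and $y_m=0$ with empty guards, and $y_{j-1}=y_j\leftarrow\lambda$ for each literal $\lambda$ of each clause $C_j$. The active constraints are unsatisfiable exactly if the assignment to $X_1$ satisfies $\varphi$. The bags $\{x\}\cup Y_1$ for $x\in X_1$ form a $(1,m+1)$-layout.

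Apply Lemma~\ref{lem:compress} $\ell-2$ times with coupler (a). This gives an instance with $\ell-1$ levels over equality and the constants, with an $(O(1),K)$-layout where $K=O(\log^{(\ell-2)}n)$. For type A, one more application with coupler (a) gives \eqref{eq:width}.

For type B, we may assume that $\Gamma$ is Horn, by complementing all witness variables if necessary. We use coupler (b) in the last application, which gives $k\log k=O(\log K)$. By Proposition~\ref{prop:post}, each of its clauses has a pp-definition over $\Gamma$ of constant size. We substitute it, with the same guard on every conjunct and fresh variables in $Y_\ell$. The fresh variables go into a private copy of a bag that covers the replaced item. The width grows by a constant, so \eqref{eq:width} holds.

Now suppose that the algorithm exists, and let $0<\varepsilon<1$. By \eqref{eq:width}, for large $n$ it decides $\varphi$ in time $\tow(h,\varepsilon\log^{(h-1)}n)\cdot\poly(n)$. For fixed $j\ge2$ and large $n$, we have
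\[
2^{\varepsilon\log^{(j)}n}=(\log^{(j-1)}n)^\varepsilon\le\varepsilon\log^{(j-1)}n.
\]
Since $h\ge2$, the time is at most $\tow(2,\varepsilon\log n)\cdot\poly(n)=2^{n^\varepsilon}\poly(n)$. This holds for every $\varepsilon$, so $\NP\subseteq\SUBEXP$.
\end{proof}

\para{Solving $\CQ$ for Arbitrary Languages.}
Only the upper bound for type C remains, and it follows from a known result.

\begin{proposition}[\cite{CM19}]\label{prop:cm}
For fixed $b$, the models of a prenex CNF formula $H$ with free variables, $b$ quantifier blocks and treewidth $k$ can be counted in time $\tow(b+1,O(k))\cdot\poly(\|H\|)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The count of $Q$ is the number of models of
\[
\exists Y_1\forall X_2\cdots\forall X_\ell\exists Y_\ell\;\bigl(F_1\wedge(F_2\wedge\dots\wedge F_\ell\to\Phi)\bigr),
\]
which has $2\ell-1$ blocks. For every node of a nice TD, add three variables to the innermost block. They record whether the items owned in its subtree hold, separately for $F_1$, for $F_2\wedge\dots\wedge F_\ell$ and for $\Phi$. Their definitions and the condition at the root form a CNF formula of treewidth $O(k)$ with $2^{O(k)}$ clauses per node. Proposition~\ref{prop:cm} gives time $\tow(2\ell,O(k))\cdot\poly(\|Q\|)$. The other claims follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}.
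\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{l||l|l}
Language & Upper bound & Impossible unless $\NP\subseteq\SUBEXP$\\\hline
A: Krom, affine, (dual) implicative & $\tow(\ell,O(k))$ & $\tow(\ell,o(k))$\\
B: other (dual) Horn & $\tow(\ell,O(k\log k))$ & $\tow(\ell,o(k\log k))$\\
C: all others & $\tow(2\ell,O(k))$ \cite{CM19} & $\tow(2\ell,o(k))$, cf.\ \cite{PV06,FHP20}
\end{tabular}
\caption{Dependence of $\DQ_\ell(\Gamma)$ and $\CQ_\ell(\Gamma)$ on the primal treewidth $k$, for fixed $\ell\ge2$ and languages with equality and both constants. The first two rows are new.}
\label{tbl}
\end{table}

An \emph{extended quantified Horn formula} is a closed prenex CNF formula in which each clause has at most one positive existential literal. For every fixed number of blocks, deciding its truth is in $\coNP$~\cite{KKF95,Chen09}.

\begin{corollary}\label{cor:horn}
Fix $\ell\ge2$. Deciding the truth of extended quantified Horn formulas with $2\ell$ alternating blocks, the first one universal, is $\coNP$-complete. On formulas of size $n$ and treewidth $k$, it can be done in time $\tow(\ell,O(k\log k))\cdot\poly(n)$. It cannot be done in time $\tow(\ell,o(k\log k))\cdot\poly(n)$ unless $\NP\subseteq\SUBEXP$.
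\end{corollary}

\begin{proof}
Take the negations of the universal literals of a clause as its guard. This identifies the formulas with the plain Horn instances with $\ell$ levels, and it preserves the primal graph. The upper bound is Theorem~\ref{thm:upper}. Both $\coNP$-hardness and the lower bound follow from the reduction in Theorem~\ref{thm:lower} for the type B language that consists of equality and all Horn clauses of length at most three.
\end{proof}

\section{Conclusions}

The exponential that Fichte and Hecher save for normal programs is the first instance of a general rule. If the existential variables are subject to Horn, dual Horn, Krom or affine constraints, then none of their blocks adds to the height of the tower. Unless $\NP\subseteq\SUBEXP$, each universal block still adds one level once equality and the constants are available. For extended Horn formulas this happens although the problem never leaves $\coNP$. So neither the number of alternations nor the classical complexity determines the height.

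Our classification covers Boolean languages. We do not know whether every tractable language over a larger finite domain halves the tower, or whether heights strictly between $\ell$ and $2\ell$ occur there.

\appendix
\section{Languages of Type C: Omitted Proof}

Call a closed prenex QBF \emph{standard} if either its last block is existential and its matrix is in 3-CNF, or its last block is universal and its matrix is in 3-DNF. Its primal graph joins variables that share a clause or term.

\begin{lemma}\label{lem:qbf}
Suppose we are given a standard QBF with $b$ blocks and a path decomposition whose bags have size at most $K$, where $K\ge2$. In polynomial time one can compute a standard QBF with $b+1$ blocks, the same first quantifier and the same truth value, together with a path decomposition of width $O(\log K)$.
\end{lemma}

\begin{proof}
By negating the input and the output if necessary, we may assume that the last block is existential. As in Lemma~\ref{lem:compress}, let each bag own at most one clause, and assign slots in $[K]$, now to all variables. Replace each variable by copies $z_{j,i}$ in its own block, one for each bag $j$ that contains it. Let $M$ be the conjunction of the clauses, each rewritten with the copies of its bag.

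Add two \emph{pointers} $p$ and $p'$ of $\lceil\log K\rceil$ bits, which encode slots. The pointer $p$ joins the last existential block, and $p'$ forms a new universal block. Let $D_\forall(p)$ say that two consecutive copies of some universal variable with slot $p$ differ. Define $D_\exists(p')$ in the same way for existential variables. The new matrix is
\[
D_\forall(p)\vee\bigl(\neg D_\exists(p')\wedge M\bigr).
\]

The winner of the original evaluation game also wins the new one. The winner follows the original strategy, gives all copies of a variable the same value, and reads each variable of the opponent from its first copy. If the winner is existential, then $D_\exists(p')$ is false. Either $p$ can point to differing universal copies, or all copies are consistent and $M$ is true. If the winner is universal, then $D_\forall(p)$ is false. Either $p'$ can point to differing existential copies, or all copies are consistent and $M$ is false.

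The new matrix is computed by a straight-line program of polynomial length with binary gates that reads the copies once, in lexicographic order. Apart from the pointers, it keeps a constant number of bits at any time. These are the last value read in slot $p$ and in slot $p'$, flags for $D_\forall$, $D_\exists$, $M$ and the current clause, and temporary bits, for instance to compare a pointer with the current slot.

Add a variable for each gate to the new universal block. As the final matrix, take the 3-DNF formula saying that some gate variable has the wrong value or the output gate is true. This preserves the truth value. For each step of the program, take a bag with the pointer bits and the values held or computed at that step. These bags form a path decomposition of width $O(\log K)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Start with the standard QBF $\forall X\,\neg\varphi$ and a single bag, and apply Lemma~\ref{lem:qbf} $2\ell-1$ times. The result is a 3-CNF formula with prefix $\forall X_1\exists Y_1\cdots\forall X_\ell\exists Y_\ell$ and a path decomposition of width $O(\log^{(2\ell-1)}n)$. It is true exactly if $\varphi$ is unsatisfiable.

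For each $x\in X_i$, add a variable $\hat x$ to $Y_i$, with the guarded constraints $\hat x=1\leftarrow x$ and $\hat x=0\leftarrow\neg x$. Replace $x$ by $\hat x$ in all clauses, and add $\hat x$ to the bags that contain $x$. The clauses now contain only witness variables. By Proposition~\ref{prop:post}, each clause has a pp-definition over $\Gamma$ of constant size. We substitute it with empty guards and fresh variables in $Y_\ell$, which go into a private copy of a bag covering the clause. The bag size at most doubles, up to an additive constant.
\end{proof}

\end{document}
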